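# The Number of Connected Components of Pareto Sets in Generalized Polyhedral-Valued Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a set-valued vector optimization problem in Banach spaces whose graph over the feasible set is a union of $N$ generalized polyhedra, each given by a bounded number of inequalities. If these inequalities involve $q$ independent functionals on the objective space, then the Pareto solution set and optimal value set have $O(N^q)$ connected components, uniformly over all pointed convex ordering cones. The same holds for the weak Pareto sets and convex cones with nonempty interior. Our main result is that for $q\ge4$ the optimal value set already attains this bound. For a residual set of closed, pointed, solid convex cones in $\mathbb R^q$ and every $N$, some union of $N$ simplices has a Pareto set with $\Omega(N^q)$ components. In contrast, for every such cone in $\mathbb R^3$, the Pareto set of $N$ simplices has only $O(N^2 2^{\alpha(N)})$ components, where $\alpha$ is the inverse Ackermann function.

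## 1. Introduction

Given Banach spaces $X$ and $Y$, a convex cone $C\subset Y$, a set $\Gamma\subset X$, and a multifunction $F:X\rightrightarrows Y$, we study the problem
$$C-\min F(x)\quad\text{subject to }x\in\Gamma. \tag{SVOP}$$
Write $S$ and $V$ for its Pareto solution set and Pareto optimal value set, and $S_w$ and $V_w$ for their weak counterparts. For linear problems in Euclidean spaces, these sets are connected finite unions of polyhedra by the theorem of Arrow, Barankin, and Blackwell [2]. Zheng [3] extended that theorem to polyhedral-valued objectives. He and Kong then admitted generalized polyhedra (G-polyhedra), which are finite intersections of closed or open half-spaces, and obtained the following results.

**Theorem HK 1** (see [1, Theorems 13 and 17]). *Suppose that $\Gamma$ and $\mathrm{Gr}(F)$ are finite unions of G-polyhedra and $C$ is polyhedral. If $C$ is pointed, then $S$ and $V$ are finite unions of G-polyhedra. If $\operatorname{int}C\ne\emptyset$, then so are $S_w$ and $V_w$.*

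**Theorem HK 2** (see [1, Theorem 20]). *Suppose that $\Gamma$ is a polyhedron, $\mathrm{Gr}(F)$ is a finite union of polyhedra, $C$ is pointed and polyhedral, and $F$ is $C$-convex. Then $S$ and $V$ are pathwise connected.*

The later structure theorems of Luan [4] and of Zheng and Yang [5] also assume a polyhedral cone or some convexity. With neither assumption, the Pareto sets may be curved and disconnected. This leads to our question: *how many components can they have if the polyhedral data have a given size and the ordering cone is arbitrary?* Components have been counted for monotone affine vector variational inequalities [6], but we know of no sharp count for (SVOP) with a general cone.

There is a natural guess. Let $F(\Gamma)$ be a union of $N$ simplices in $\mathbb R^q$. For a fixed solid polyhedral cone, $V$ lies on the lower envelope of $O(N)$ simplices, and such an envelope has complexity $O(N^{q-1}\alpha(N))$ [7, 8]. For any solid cone, $V$ still lies on the hypersurface bounding $F(\Gamma)+C$. One might therefore expect the exponent $q-1$.

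Our first aim is to show that, for $q\ge4$, the correct exponent is $q$. Theorem 4 gives the upper bound $O(N^q)$ in Banach spaces, with no closedness or base assumption on $C$. Theorem 10 shows that a typical closed, pointed, solid cone in $\mathbb R^q$ attains it. Our second aim is to show that four criteria are needed for this behavior of $V$. For unions of simplices in $\mathbb R^3$, the exponent is $2$ for every such cone (Theorem 12).

The closest earlier work concerns complements of unions of convex sets; see Kovalev [9], Aronov et al. [10], and Keller and Perles [11]. In particular, Aronov et al. found $n$ translates of one convex body in $\mathbb R^3$ whose union has $\Theta(n^3)$ holes. We borrow their idea of encoding many holes in the fine shape of a single body. The new difficulty is that one cone and one set of $O(n)$ points must produce $\Theta(n^3)$ holes in each of $n$ different hyperplanes. Moreover, no polytope carrying these holes may dominate the holes of another.

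## 2. Preliminaries

For $A\subset Y$, put
$$\mathrm E(A,C)=A\setminus\bigl(A+(C\setminus\{0\})\bigr),\qquad \mathrm{WE}(A,C)=A\setminus(A+\operatorname{int}C).$$
The first set is considered for pointed $C$, and the second for $\operatorname{int}C\neq\emptyset$. Thus $V=\mathrm E(F(\Gamma),C)$ and $S=\Gamma\cap F^{-1}(V)$, and similarly for $V_w$ and $S_w$. We write $b(M)$ for the number of connected components of $M$. Simplices are closed and may have any dimension.

A convex cone in $\mathbb R^q$ is *proper* if it is closed, pointed, and has nonempty interior. The distance between two cones is the Hausdorff distance between their intersections with the unit ball. The proper cones form an open subset $\mathcal C_q$ of the compact metric space of closed convex cones. Hence $\mathcal C_q$ is a Baire space. Polyhedral cones are dense in it.

We use four known counting results.

**Lemma 1.**

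(i) *The complement of a union of $n$ compact convex sets in $\mathbb R^d$ has at most $1+\binom nd$ components* [10]; see also [9].

(ii) *The lower envelope of $n$ triangles in $\mathbb R^3$ has $O(n^2\alpha(n))$ vertices* [7].

(iii) *Consider $n$ continuous functions defined on intervals, any two of whose graphs share at most two points. Their lower envelope has $O(n2^{\alpha(n)})$ breakpoints* [12].

(iv) *If the boundaries of $n$ convex polygons pairwise meet in at most two points, then $O(n)$ of these intersection points lie on the boundary of the union* [13].

Assertion (i) fails for arbitrary convex sets, since three of them can leave exactly $\lfloor 3d/2\rfloor+1$ points uncovered [11]. Convex sets that are neither open nor closed do occur in (SVOP), so we need a substitute. The covering step in its proof follows an idea of Gabrielov and Vorobjov [14].

**Lemma 2.** *If $K_1,\dots,K_n\subset\mathbb R^d$ are convex and $d\geq 1$, then*
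$$b\Bigl(\mathbb R^d\setminus\bigcup_jK_j\Bigr)\le1+\binom{(d+1)n+2d}{d}.$$

*Proof.* Let $T$ be a finite set of points in distinct components of the complement.

For $z\in T$, each $K_j$ lies in a convex finite union of G-polyhedra that misses $z$. To obtain one, take a hyperplane through $z$ with $K_j$ on one closed side, keep the open half-space on that side, and repeat inside the hyperplane. Intersect these sets over $z\in T$ and replace $K_j$ by the result. The points of $T$ remain in distinct components, and each $K_j$ is now a finite union of G-polyhedra.

Take a cube $Q$ with $T\subset\operatorname{int}Q$. Triangulate it so that the points of $T$ are vertices and each $K_j\cap Q$ is a union of open simplices. In the barycentric subdivision, let $Z$ be the subcomplex spanned by the barycenters lying in $\bigcup K_j$, and let $Z'$ be spanned by the other barycenters. Every open simplex of $Z$ lies in some $K_j$, whereas $Z'$ contains $T$ and misses every $K_j$. Since $Q\setminus Z$ retracts onto $Z'$, the points of $T$ lie in distinct components of $Q\setminus Z$.

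We cover $Z$ by the interiors of at most $(d+1)n$ compact convex sets missing $T$, one skeleton at a time. Suppose that the $(l-1)$-skeleton is covered. The uncovered part of each open $l$-simplex of $Z$ is then compact. For each $j$, the convex hull of those parts that lie in $K_j$ is a compact subset of $K_j$. A small closed convex neighborhood of it misses $T$. Adding these at most $n$ neighborhoods covers the $l$-skeleton.

Finally, add the $2d$ facets of $Q$ to the family and apply Lemma 1(i). $\square$

Let $A\subset\mathbb R^q$ be a finite union of polytopes and let $C\in\mathcal C_q$. A *pocket* of $(A,C)$ is a bounded open set $U$ such that
$$U\cap\mathrm E(A,C)\ne\emptyset,\qquad A\cap\partial U\subset A+\operatorname{int}C.$$
A pocket meets each of $\mathrm E(A,C)$ and $\mathrm{WE}(A,C)$ in a nonempty set that is relatively open and closed. Hence $M$ pairwise disjoint pockets force both sets to have at least $M$ components.

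**Lemma 3.** *Let $A$ and $C$ be as above, let $z\in\mathrm E(A,C)$, and let $Z\subset A+\operatorname{int}C$ be compact. For all $C'\in\mathcal C_q$ near $C$, one has $z\in\mathrm E(A,C')$ and $Z\subset A+\operatorname{int}C'$. In particular, pockets persist under small changes of the cone.*

*Proof.* The set $\mathbb R_+(z-A)$ is a finite union of finitely generated cones, so it is closed. It meets $C$ only at $0$. By compactness of the unit sphere, the same holds for nearby $C'$.

Each point of $\operatorname{int}C$ has a neighborhood contained in all sufficiently close cones. Compactness of $Z$ gives the second assertion. $\square$

## 3. The Number of Components of Solution Sets and Optimal Value Sets

We say that (SVOP) has *type* $(N,s,q)$, with $q\ge1$, if
$$G:=\mathrm{Gr}(F)\cap(\Gamma\times Y)$$
is a union of at most $N$ G-polyhedra with the following two properties. Each is given by at most $s$ strict or nonstrict inequalities between an expression $\langle x^*,x\rangle+\langle y^*,y\rangle$ and a constant. The functionals $y^*$ that occur span a space of dimension $q$.

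Every problem in which $\Gamma$ and $\mathrm{Gr}(F)$ are finite unions of G-polyhedra has such a type when $Y\neq\{0\}$.

**Theorem 4.** *There is a constant $c(q,s)$ such that, for every problem of type $(N,s,q)$ and every convex cone $C$:*

(i) *if $C$ is pointed, then $b(S),\,b(V)\le c(q,s)N^q$;*

(ii) *if $\operatorname{int}C\neq\emptyset$, then $b(S_w),\,b(V_w)\le c(q,s)N^q$.*

*Proof.* A basis of the span of the $y^*$ defines a surjection $\rho:Y\to\mathbb R^q$. Put $\tau(x,y)=\rho(y)$. Let $\Theta=\rho(C\setminus\{0\})$ in case (i) and $\Theta=\rho(\operatorname{int}C)$ in case (ii). This set is convex and invariant under positive scaling. We write the proof for (i); case (ii) is identical.

Split each nonstrict inequality into an equation and a strict inequality. Then $G$ is a union of at most $2^sN$ convex sets $G_i$, each open in a closed affine subspace. Put $A_i=\tau(G_i)$. The map $\tau:G_i\to A_i$ is open and has convex fibers. The set $A_i$ is relatively open. By Fourier–Motzkin elimination, it is given by a number of inequalities bounded in terms of $q$ and $s$.

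Since $F(\Gamma)=\rho^{-1}(\bigcup A_i)$, we have
$$G\cap(X\times V)=\bigcup_i\bigl(G_i\cap\tau^{-1}(E_i)\bigr),\qquad E_i:=A_i\setminus\bigcup_j(A_j+\Theta).$$
Under a continuous open surjection with connected fibers, preimages of connected sets are connected. As $S$ and $V$ are the projections of $G\cap(X\times V)$, each has at most $\sum_i b(E_i)$ components.

If $\Theta=\emptyset$, every $E_i$ is convex. Otherwise $\Theta$ contains arbitrarily short vectors, so $E_i=\emptyset$ whenever $\dim A_i=q$. In the remaining cases, $E_i$ is the complement of $O(N)$ convex sets in a flat of dimension at most $q-1$. Lemma 2 gives $b(E_i)=O(N^{q-1})$, and we sum over $i$. $\square$

The lower bound is first constructed for functions on the plane. A *translate* of a function $\varphi$ is a function $\varphi(\cdot-u)+h$. A *bump* of a continuous function $f$ on $\mathbb R^2$ is a bounded open rectangle such that $f<0$ on its boundary and $f>0$ at one of its points.

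Fix $n\ge2$ and put $J=\{\pm1,\dots,\pm n\}$.

**Lemma 5.** *There are Lipschitz convex functions $c_j:\mathbb R\to\mathbb R$, $j\in J$, such that*
$$H(\xi,\eta):=\min_{j\in J}\bigl(2j\eta+c_j(\xi)\bigr)$$
*has $n(n-1)$ pairwise disjoint bumps.*

*Proof.* For $1\le l,j\le n$, let
$$g_l(\xi)=l^2-2l\xi,\qquad g=\min_lg_l,\qquad t_{lj}=l+\frac j{4n}.$$
For $\theta>0$, define concave functions
$$a_j(\xi)=\min_l\Bigl[g_l(\xi)+\theta\Bigl(\frac1{16n}-|\xi-t_{lj}|\Bigr)\Bigr].$$
On $[l,l+1/4]$ we have $g_{l'}-g_l\ge1/2$ for $l'\ne l$. For small $\theta$, it follows that on this interval
$$\max_ja_j(\xi)-g(\xi)=\theta\Bigl(\frac1{16n}-\min_j|\xi-t_{lj}|\Bigr).\tag{1}$$

Put $c_j=-2ja_j$ and $c_{-l}=2lg_l$. Then $H>0$ when $\max_ja_j(\xi)<\eta<g(\xi)$. Also, $H<0$ when $\eta<\max_ja_j(\xi)$ or $\eta>g(\xi)$.

Expression (1) is positive at each $t_{lj}$ and negative midway between $t_{lj}$ and $t_{l,j+1}$. For large $B$, the rectangles $(t_{lj},t_{l,j+1})\times(-B,B)$ with $j<n$ are therefore bumps. $\square$

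The next lemma is the main step. It reproduces these bumps at $n^2$ places while using only $O(n)$ translates.

**Lemma 6.** *There exist convex functions $\varphi,\psi:\mathbb R^2\to\mathbb R$, a minimum $\Phi$ of $2n$ translates of $\varphi$, a minimum $\Psi$ of $n$ translates of $\psi$, disjoint closed rectangles $D_1,\dots,D_n$, and affine functions $f_1,\dots,f_n$ such that each $\Phi+\Psi-f_i$ has $n^2(n-1)$ pairwise disjoint bumps in $D_i$.*

*Proof.* Write $w=(x,y)$. For $1\le i,k\le n$, set
$$w_{ik}=(x_{ik},y_{ik})=(in+k,\ in-k),\qquad f_i(w)=4in(x+y)-4i^2n^2,$$
$$\psi(w)=x^2+2y^2,\qquad \psi_k(w)=\psi(x-2k,y+k)-2k^2.$$
Expanding gives
$$x^2+\psi_k(w)-f_i(w)=2|w-w_{ik}|^2.\tag{2}$$
Hence $\Psi:=\min_k\psi_k$ equals $\psi_k$ near $w_{ik}$. The rectangles
$$D_i=\{w:|x+y-2in|\le1/2,\ 0\le x-y\le2n+1\}$$
are disjoint, and $w_{ik}\in\operatorname{int}D_i$. Note that the $n^2$ numbers $x_{ik}$ are distinct integers.

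For $\varepsilon,\delta\in(0,1)$, let $\varphi$ be the maximum, over all $i,k$ and $j\in J$, of the convex functions
$$\varphi_{ikj}(w)=2x_{ik}x-x_{ik}^2+\varepsilon\Bigl[2j(y-y_{ik})-j^2+\delta\,c_j\Bigl(\frac{x-x_{ik}}\delta\Bigr)\Bigr].$$
Put
$$\Phi(x,y)=\min_{j\in J}\bigl[\varphi(x,y+j)-\varepsilon j^2\bigr].$$

Let $\zeta=(\xi,\eta)$ range over a fixed disc containing the closures of the bumps of Lemma 5. Let $w=w_{ik}+\delta\zeta$. We determine which function attains the maximum defining $\varphi(x,y+j)$.

Since the $c_j$ are Lipschitz, $|\delta c_j(t/\delta)|=O(\delta+|t|)$. Therefore
$$\varphi_{i'k'j'}(x,y+j)=x_{ik}^2-(x_{ik}-x_{i'k'})^2+O(\varepsilon)+O(\delta),$$
$$\varphi_{ikj}(x,y+j)-\varphi_{ikj'}(x,y+j)=\varepsilon\bigl[(j-j')^2+O(\delta)\bigr],$$
with constants independent of $\varepsilon$ and $\delta$. Fix $\varepsilon$ small. For all small $\delta$, the first estimate forces a maximizing triple to have $(i',k')=(i,k)$. The second then forces $j'=j$. Thus
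$$\Phi(w)=x^2-\delta^2\xi^2+\varepsilon\delta H(\zeta).$$
Together with (2), this yields
$$(\Phi+\Psi-f_i)(w_{ik}+\delta\zeta)=\varepsilon\delta H(\zeta)+\delta^2(\xi^2+2\eta^2).$$
For small $\delta$, each bump $\Omega$ of $H$ therefore gives a bump $w_{ik}+\delta\Omega\subset D_i$ of $\Phi+\Psi-f_i$. These bumps are pairwise disjoint. $\square$

We now put both $\varphi$ and $\psi$ on the boundary of a single cone.

**Lemma 7.** *There exist $C\in\mathcal C_4$ and a union $A\subset\mathbb R^4$ of $3n$ points and $n$ three-dimensional parallelepipeds such that $(A,C)$ has $n^3(n-1)$ pairwise disjoint pockets.*

*Proof.* Use coordinates $(w,p,r)\in\mathbb R^2\times\mathbb R\times\mathbb R$. Write the functions of Lemma 6 as
$$\Phi=\min_j[\varphi(\cdot-u_j)+h_j],\qquad\Psi=\min_k[\psi(\cdot-v_k)+h'_k].$$
For each of the bumps $\Omega\subset D_i$, choose $z_\Omega=(w,p,r)$ with
$$w\in\Omega,\qquad p+r=f_i(w),\qquad p<\Phi(w),\qquad r<\Psi(w).\tag{3}$$
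Take $B_0$ so large that the parallelepipeds
$$P_i=\{(w,p,r):w\in D_i,\ p+r=f_i(w),\ |p|\le B_0\}$$
contain these points. Choose $B$ with $|p|,|r|<B$ on every $P_i$.

Let $\Delta$ be a closed disc containing all $D_i-u_j$ and $D_i-v_k$ in its interior. Let $\mu$ exceed all the numbers $B+|h_j|$ and $B+|h_k'|$, as well as $|\varphi|$ and $|\psi|$ on $\Delta$. Define convex bodies
$$K=\{(w,p):w\in\Delta,\ \varphi(w)\le p\le\mu\},\qquad L=\{(w,r):w\in\Delta,\ \psi(w)\le r\le\mu\}.$$
For large $R$, let $C$ be the convex cone generated by
$$\{(w,p,R):(w,p)\in K\}\ \cup\ \{(w,R,r):(w,r)\in L\}.$$
It is proper, and its nonzero vectors satisfy
$$p+r>0,\qquad |w|\le O(1/R)\,(p+r).\tag{4}$$
Let $A$ consist of the $P_i$ and the points
$$a_j=(u_j,h_j,-R),\qquad b_k=(v_k,-R,h'_k).$$
We claim that the sets $U_\Omega=\Omega\times(-B,B)^2$ are pockets for large $R$.

*Boundary points are strictly dominated.* For $R>B$, a point $z=(w,p,r)\in A\cap\partial U_\Omega$ lies in $P_i$ and has $w\in\partial\Omega$. Hence $p+r>\Phi(w)+\Psi(w)$, so $p>\Phi(w)$ or $r>\Psi(w)$.

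In the first case, $(w-u_j,p-h_j)\in\operatorname{int}K$ for some $j$. Rescaling
$$z-a_j=(w-u_j,\ p-h_j,\ R+r)$$
by $R/(R+r)$ shows that $z-a_j\in\operatorname{int}C$ for large $R$, uniformly near $z$. The second case is symmetric. By compactness, one threshold for $R$ serves for all these boundary points.

*The points $z_\Omega$ are efficient.* Suppose that $z_\Omega-z'\in C$ with $z'\in\bigcup_iP_i$. By (4), the $w$-coordinates of the two points differ by $O(1/R)$, so they lie in the same $P_i$. Differences of points of $P_i$ satisfy $|p+r|=O(|w|)$. For large $R$, (4) therefore forces $z'=z_\Omega$.

Suppose next that $z_\Omega=(w,p,r)$ satisfies $z_\Omega-a_j\in C$ for arbitrarily large $R$. Write
$$z_\Omega-a_j=\lambda(w_1,p_1,R)+\lambda'(w_2,R,r_2),$$
with $\lambda,\lambda'\ge0$, $(w_1,p_1)\in K$, and $(w_2,r_2)\in L$. Adding the last two coordinates gives $\lambda+\lambda'=1+O(1/R)$. The $p$-coordinate then gives $\lambda'=O(1/R)$. Consequently
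$$w-u_j=w_1+O(1/R),\qquad p-h_j\ge\lambda p_1\ge\varphi(w_1)-O(1/R).$$
Letting $R\to\infty$ yields $p\ge\varphi(w-u_j)+h_j$, contrary to (3). The points $b_k$ are excluded in the same way. $\square$

**Lemma 8.** *For each $q\ge4$ there is a constant $\kappa_q$ such that, for every $n\geq2$, some union $A\subset\mathbb R^q$ of at most $\kappa_qn$ simplices and some $C\in\mathcal C_q$ have $n^{q-1}(n-1)$ pairwise disjoint pockets.*

*Proof.* For $q=4$, triangulate the parallelepipeds of Lemma 7.

Given $(A,C)$ in $\mathbb R^q$, choose a point $a_0$ outside the closures of the pockets with $A\subset a_0+\operatorname{int}C$. Choose a linear functional $f$ that is positive on $C\setminus\{0\}$. Put
$$A'=(A\times[0,n])\cup\{(a_0,t):t=0,\dots,n\},$$
$$C'=\{(c,t):c\in C,\ |t|\le\varepsilon f(c)\}.$$
The cone $C'$ is proper, and $\operatorname{int}C\times\{0\}\subset\operatorname{int}C'$.

Let $U$ be one of the pockets and let $t\in\{1,\dots,n\}$. Every point of $A'$ on the boundary of $U\times(t-1,t)$ is strictly dominated by a point of $A'$ with the same last coordinate.

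Fix $z\in U\cap\mathrm E(A,C)$. No other point of $A\times[0,n]$ dominates $(z,t-\frac12)$. None of the added points does so once $\varepsilon f(z-a_0)<\frac12$. Thus each pocket yields $n$ pockets.

Finally, a prism over a simplex of $\mathbb R^q$ is a union of at most $q+1$ simplices. This completes the induction. $\square$

So far the cone depends on $n$. The next lemma removes this dependence. Its proof adapts the projective gluing used for connected sums of polytopes; see [15].

**Lemma 9.** *Let $q\ge2$. Every nonempty open set $\mathcal U\subset\mathcal C_q$ that is invariant under linear isomorphisms is dense.*

*Proof.* Any nonempty open subset of $\mathcal C_q$ contains a cone $C+\mathbb R_+x$, with $C$ proper and $x\neq0$, such that some functional is positive on $C\setminus\{0\}$ and vanishes at $x$. Indeed, start with $C$ in the open set, a nonzero boundary vector of $C$, and a supporting functional there. Move the functional slightly into the interior of the dual cone, and move the vector slightly into its kernel.

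Let $\mathcal V\subset\mathcal C_q$ be nonempty and open. In suitable coordinates, $\mathcal V$ contains $C_1+\mathbb R_+e_1$, where $x_2>0$ on $C_1\setminus\{0\}$. By invariance, $\mathcal U$ contains $C_2+\mathbb R_+e_2$, where $x_1>0$ on $C_2\setminus\{0\}$.

Let $g_t=\operatorname{diag}(t,t^{-1},1,\dots,1)$. As $t\to\infty$, we have $g_tC_2\to\mathbb R_+e_1$ and $g_t^{-1}C_1\to\mathbb R_+e_2$. Since the two limit cones below are pointed,
$$C_1+g_tC_2\to C_1+\mathbb R_+e_1,\qquad g_t^{-1}(C_1+g_tC_2)\to C_2+\mathbb R_+e_2.$$
Hence $C_1+g_tC_2\in\mathcal V\cap\mathcal U$ for large $t$. $\square$

**Theorem 10.** *Let $q\ge4$. There exist $c_q>0$ and a dense $G_\delta$ set $\mathcal G\subset\mathcal C_q$ with the following property. For every $C\in\mathcal G$ and every $N\ge1$, some union $A$ of at most $N$ simplices satisfies*
$$b(\mathrm E(A,C))\ge c_qN^q,\qquad b(\mathrm{WE}(A,C))\ge c_qN^q.$$
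*Consequently, for $q\geq4$ and $s\ge4q+1$, all four bounds in Theorem 4 are sharp up to a constant factor.*

*Proof.* Let $\mathcal U_n$ be the set of proper cones for which some union of at most $\kappa_qn$ simplices has $n^{q-1}(n-1)$ pairwise disjoint pockets. This set is invariant under linear isomorphisms. It is open by Lemma 3 and nonempty by Lemma 8, so it is dense by Lemma 9.

Put $\mathcal G=\bigcap_{n\ge2}\mathcal U_n$. For $N\ge2\kappa_q$, use $n=\lfloor N/\kappa_q\rfloor$. For smaller $N$, take a single point and decrease $c_q$.

For the last assertion, take $X=Y=\mathbb R^q$, $\Gamma=A$, and $F(x)=\{x\}$. This problem has type $(N,4q+1,q)$, with $S=V=\mathrm E(A,C)$ and $S_w=V_w=\mathrm{WE}(A,C)$. $\square$

In infinite dimensions, the coordinatewise order already attains the bound.

**Corollary 11.** *Let $Y=\ell_1$ with its usual positive cone $C$. For every $q\ge4$ and $N\ge1$, some problem of type $(N,4q+1,q)$ has $b(S),\,b(V)\ge c_qN^q$.*

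*Proof.* Each open set $\mathcal U_n$ contains a polyhedral cone $C_0$. Take the corresponding set $A$, with $n$ chosen as above. Define a bounded surjection $\rho:\ell_1\to\mathbb R^q$ by sending the unit vectors onto a finite set of nonzero generators of $C_0$. Then $\rho(C\setminus\{0\})=C_0\setminus\{0\}$.

For $X=\mathbb R^q$, $\Gamma=A$, and $F(x)=\rho^{-1}(x)$, we obtain $S=\mathrm E(A,C_0)$ and $V=\rho^{-1}(S)$. $\square$

## 4. Components of Optimal Value Sets for Three Criteria

Theorem 10 fails for $q=3$. The proof combines Lemma 1 with a star-shapedness argument familiar from Voronoi diagrams [12].

**Theorem 12.** *Let $C\in\mathcal C_3$, and let $A=F(\Gamma)\subset\mathbb R^3$ be a union of $N$ simplices. Then $V$ and $V_w$ have $O(N^22^{\alpha(N)})$ components, with an absolute implied constant.*

*Proof.* **Step 1: reduction to weak Pareto points inside triangles.** Take finitely many points in distinct components of $\mathrm E(A,C)$. By Lemma 3, they remain efficient for some proper cone $\widehat C$ whose interior contains $C\setminus\{0\}$. Since $\mathrm{WE}(A,\widehat C)\subset\mathrm E(A,C)$, they lie in distinct components of $\mathrm{WE}(A,\widehat C)$. It therefore suffices to bound $b(W)$ for $W=\mathrm{WE}(A,C)$.

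Replacing each tetrahedron by its facets changes neither $A+\operatorname{int}C$ nor $W$. So let $A$ be a union of $O(N)$ triangles, segments, and points. Each edge meets $W$ in $O(N)$ intervals. Hence only $O(N^2)$ components of $W$ meet an edge or a vertex.

Let $T$ be a finite set of points in distinct remaining components. Call a triangle a *screen* if it meets $T$. For a screen $P$, the set $P\cap W$ is compact, so each of its components is an intersection of relatively open and closed sets. The points of $T\cap P$ therefore have disjoint neighborhoods in $P$ whose closures avoid the edges of $P$ and whose relative boundaries lie in $A+\operatorname{int}C$.

**Step 2: reduction to general position.** Fix $c\in\operatorname{int}C$. By compactness and Lemma 3, these relative boundaries lie in $A+\varepsilon c+\operatorname{int}C'$ for some $\varepsilon>0$ and some proper polyhedral cone $C'$ with
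$$c\in\operatorname{int}C',\qquad C'\setminus\{0\}\subset\operatorname{int}C.$$
The closed set $A+\varepsilon c+C'$ misses $T$. A screen has a weak Pareto point in its relative interior, so it is parallel to no nonzero vector of $C'$.

Form a new family of triangles as follows.

- Include all pieces of $A+\varepsilon c$, enlarging segments and points slightly to triangles.
- Include the $i$th screen shifted by $i\eta c$, where $\eta>0$ is small.

Assign each $z\in T$ to the first screen containing it. Shift $z$ and its neighborhood along with that screen. The shifted point lies outside $A'+C'$ for every other triangle $A'$ of the new family. For a screen that contained $z$, this holds because its shift is larger and $z\in W$. For all other triangles, it holds for small $\eta$ by closedness.

Denote the new triangles by $A_j$ and put $K_j=A_j+C'$. A *hole* of a screen $P$ is a component of $P\setminus\bigcup_{A_j\ne P}K_j$ whose closure avoids the edges of $P$. The shifted points lie in $|T|$ distinct holes.

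All the conditions used to obtain this conclusion persist when the vertices are moved slightly. We may thus assume that no edge of a triangle is parallel to a facet of $C'$. Attach to $A_j$ the facet planes of $K_j$, the facet planes of the cones $v+C'$ for the vertices $v$ of $A_j$, and all their intersections. After small generic translations of the triangles, flats attached to distinct triangles meet transversally. In particular, they do not meet when their codimensions add up to more than $3$.

**Step 3: counting holes.** A facet of $K_j$ is the sum of a face of $A_j$ and a face of $C'$. Call it *conical* if it is the sum of a vertex and a facet of $C'$, and *flat* otherwise. At most two supporting planes of $C'$ are parallel to a given edge. Hence $K_j$ has $O(1)$ flat facets, each with $O(1)$ sides. We truncate these facets by a large box.

For each hole of a screen $P$, choose an extreme point $z$ of its closed convex hull. It lies in no $\operatorname{int}K_j$. It belongs to at least two polyhedra $K_j$ besides $P+C'$, since otherwise the hole would contain an open half-disc centered at $z$.

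By transversality, $z$ belongs to exactly three of the polyhedra. It lies in the relative interior of one facet of each, and one of these facets is $P$. The uncovered part of $P$ near $z$ is a single sector, so the pair $(P,z)$ determines the hole. We count the points $z$ in three cases.

*(a) All three facets are flat.* Take $c$ as the vertical direction. No $K_j$ contains a point directly below $z$, since that would put $z$ in $\operatorname{int}K_j$. Thus $z$ is a vertex of the lower envelope of the flat facets. Lemma 1(ii) gives $O(N^2\alpha(N))$ such points.

*(b) Two facets are conical.* Fix $P$, and let $v$ run through the vertices of the other triangles. The nonempty sets $(v+C')\cap\operatorname{aff}P$ are positive homothets of one polygon. By general position, no two have collinear edges, so their boundaries pairwise meet in at most two points. The point $z$ is such an intersection on the boundary of their union. Lemma 1(iv) gives $O(N)$ points for each $P$, and $O(N^2)$ in total.

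*(c) Exactly one facet is conical.* Fix its apex $v$, a vertex of $A_l$. Parametrize the boundary rays of $v+C'$ by the boundary of a base of $C'$, cut at one point. For each flat facet $Q$ of a polyhedron $K_j$ with $j\ne l$, let $d_Q$ be the distance from $v$ at which the ray meets $Q$.

Since $v\notin\operatorname{aff}Q$, the function $d_Q$ is well defined and continuous on a union of $O(1)$ intervals. Two such graphs share at most two points. Indeed, their common points come from a line that lies in no facet plane of $v+C'$, and such a line meets $\partial(v+C')$ at most twice.

The point $z$ gives a crossing of two graphs. We claim that this crossing lies on their lower envelope. Otherwise $[v,z)$ contains a point $z'\in K_j$ with $j\ne l$. Then $[z',z]\subset K_j$. No point of this segment is interior to $K_j$, since $z$ would then be interior too. The segment therefore lies in the facet of $K_j$ that contains $z$ in its relative interior. The plane of that facet would contain $v$, contrary to general position.

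Lemma 1(iii) now gives $O(N2^{\alpha(N)})$ points for each of the $O(N)$ apexes. Adding the three cases yields $|T|=O(N^22^{\alpha(N)})$. $\square$

**Remark 13.** For every $C\in\mathcal C_3$, the exponent $2$ in Theorem 12 is attained. Take a triangle parallel to no nonzero vector of $C$, and place a grid of $2n$ segments just below it. The Pareto set then has $\Omega(n^2)$ components. We have not determined whether the factor $2^{\alpha(N)}$ is needed, and Theorem 12 does not cover nonclosed pieces or cones. It does not extend to solution sets: repeating the triangle over $n$ disjoint compact pieces of $\Gamma$ gives $b(S)=\Omega(n^3)$.
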